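# A Schoenberg Theorem for Non-Gaussian Multivariate Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schoenberg described the isotropic covariance functions that are valid in every Euclidean dimension. We study the same question for entire distributions. Consider a multivariate random field that is continuous in probability and extends to a strictly stationary isotropic field in every dimension. No moments or latent structure are assumed. We prove that it is a pointwise function of a common factor, the distance to the origin, and a conditionally Gaussian superposition of linear and squared-exponential fields. Its law determines a random space of latent Gaussian fields, each with a variogram valid in every dimension. The fields for which this space is finite-dimensional are exactly the mixtures of compositions $Y\{G(s)\}$, where $G$ is a finite-dimensional Gaussian field with stationary isotropic increments and $Y$ is an independent random function, stationary along the subspace where the variogram is unbounded. In any latent dimension, bounded latent variograms force a common factor model with stationary Gaussian fields. Within this class, tail dependence together with independence at long range requires an unbounded latent variogram.

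**Some key words:** Copula; Factor model; Isotropy; Tail dependence; Variogram.

**Short title:** A Non-Gaussian Schoenberg Theorem

## 1 Introduction

A spatial model must supply compatible joint distributions at all finite sets of sites. This is a severe restriction on copula constructions; see Bücher and Klein (2026). For Gaussian fields it reduces to positive definiteness. Schoenberg (1938) showed that a continuous isotropic covariance is valid in $\mathbb R^d$ for all $d$ exactly when it is a mixture of the kernels $\exp(-\theta\|s-t\|^2)$. The Matérn and powered exponential families are examples.

Non-Gaussian models are usually obtained by transforming Gaussian fields. Krupskii, Huser and Genton (2018) added a common factor to such a field. Krupskii and Genton (2019) added exponential factors to a linear model of coregionalization, and proposed studying the general form
$$W_i(s)=f_i\{\mathcal E,Z_i(s)\},\qquad i=1,\dots,p,\tag{1}$$
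where $Z$ is Gaussian and $\mathcal E$ collects the factors. Dell'Oro et al. (2026) treat location-scale mixtures of this type. These models produce tail dependence, but the factor keeps distant sites dependent, so they are intended for small domains.

Other constructions allow tail dependence to vanish with distance. They include Brown–Resnick processes (Kabluchko et al., 2009), hyperplane mosaics and substitution random functions (Lantuéjoul, 2002). These too can be built from Gaussian fields. It is natural to ask whether that is necessary, and what lies beyond (1).

Existing classifications answer different questions. Extensions of Schoenberg's work, such as Berg and Porcu (2017), concern second moments. Kabluchko (2010) classified stationary particle systems whose particles are assumed to be Gaussian, and Mai (2020) classified exchangeable max-stable sequences. The closest results are the representations of rotatable arrays and multilinear functionals by Aldous (1981) and Kallenberg (1995). Herry et al. (2024) obtained a related description of limits of Gaussian polynomials. The results on rotatability involve no translations, and they allow latent covariances $\langle s,t\rangle^k$ of every degree.

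In this paper we determine the Gaussian structure imposed by invariance under all Euclidean motions in all dimensions. We start from Kallenberg's method, which we adapt in Lemma 1. We then show that the latent Gaussian fields are unique, and compare the representations obtained as the centre of rotation moves to infinity. To our knowledge, the resulting theorems are the first to describe the full laws of such fields without a structural assumption.

Section 2 gives the general representation and defines the latent space. Section 3 classifies the fields of finite rank and treats those with bounded latent variograms. Section 4 applies the results to (1), and Section 5 concludes. Proofs are in the Appendix.

## 2 The model

Let $H=\ell^2$ and $S_r=\{s\in H:\|s\|^2=r\}$. We write $\overset d=$ for equality of finite-dimensional distributions.

An $\mathbb R^p$-valued field $W$ on $H$ is *dimension-free* if it is continuous in probability and the law of $\{W(s_1),\dots,W(s_n)\}$ depends only on the distances $\|s_j-s_k\|$.

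This covers every field on $\mathbb R^d$ that is continuous in probability and has a stationary isotropic extension to each $\mathbb R^D$. Such extensions share their margins and their modulus of continuity in probability, so a diagonal argument gives an extension to $H$. Variogram matrices are exactly the matrices of squared distances in $H$. Dimension-free fields are therefore also the continuous models that accept an arbitrary variogram as their parameter.

### 2.1 The representation

For $\theta>0$, let
$$K_\theta(s,t)=\frac{\exp(-\theta\|s-t\|^2)-\exp(-\theta\|s\|^2-\theta\|t\|^2)}{\theta},\qquad K_0(s,t)=2\langle s,t\rangle .$$
Up to scale, $K_\theta$ is the covariance of a squared-exponential field conditioned on its value at the origin, and $K_0$ is that of a linear field.

For a probability measure $\mu$ on $[0,\infty)$, let $G_\mu(s)$ denote the collection of centred Gaussian variables $G_a(s,x)$, with $a\in\mathbb N$ and $x\ge0$ rational, such that
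$$\operatorname{cov}\{G_a(s,x),G_b(t,x')\}=1(a=b)\int_{[0,\min(x,x')]}K_\theta(s,t)\,\mu(d\theta).\tag{2}$$
This is a linear model of coregionalization with independent components at each scale $\theta$.

**Theorem 1.** *For every dimension-free field $W$ there are a random variable $\mathcal E$, a probability measure $\mu=\mu(\mathcal E)$ and Borel functions $f_r$, $r\ge0$, such that*
$$W(s)\overset d=f_{\|s\|^2}\{\mathcal E,G_\mu(s)\},\qquad s\in H,\tag{3}$$
*where, given $\mathcal E$, the field $G_\mu$ is centred Gaussian with covariance (2).*

Appendix A.3 contains the proof.

*Remark 1.* A Brown–Resnick process is a maximum of shifted Gaussian fields with stationary increments. To write it as (3), put the Poisson shifts and the means of these fields over the spheres $S_r$ into $\mathcal E$. Hyperplane mosaics correspond to $\mu=\delta_0$.

*Remark 2.* Isotropy alone does not give (3). By Proposition 1 below, the Gaussian field with covariance $\langle s,t\rangle^2$ has no such representation. In the other direction, not every choice of $f_r$ makes (3) stationary. Section 3 addresses this.

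### 2.2 The latent space

A *Gaussian representation* of a field on a union of spheres is an identity
$$W(s)\overset d=f_r\{\mathcal E,V(s)\},\qquad s\in S_r .$$
Given $\mathcal E$, the field $V=(V_1,V_2,\dots)$ must be centred Gaussian, mean-square continuous on each sphere, invariant under orthogonal maps, and uncorrelated at orthogonal sites. The last condition can always be met by moving the spherical means of $V$ into $\mathcal E$.

Given $\mathcal E$, the closed linear span of the $V_a(s)$ has a smallest closed subspace with respect to which $W(s)$ is measurable. The same linear combinations serve for all $s\in S_r$. They form a Hilbert space $L_r$ of Gaussian fields on $S_r$, which we call the *latent space*.

**Proposition 1.** *Let $(\mathcal E,V)$ and $(\mathcal E',V')$ give Gaussian representations of the same field on countably many spheres. They can be coupled with a variable $\mathcal E''$ that determines $\mathcal E$ and $\mathcal E'$, so that, given $\mathcal E''$, the fields $V$ and $V'$ keep their conditional laws, are jointly Gaussian, and produce the same $W$. The two latent spaces then consist of the same random fields.*

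We write variograms as functions of the squared distance $x$. A variogram matrix is *admissible* if it is finite and
$$\gamma(x)=\int_{[0,\infty)}\frac{1-e^{-\theta x}}{\theta}\,\nu(d\theta)$$
for a measure $\nu$ with symmetric positive semidefinite values. The integrand equals $x$ at $\theta=0$. By monotonicity and concavity,
$$(x/x')\,\gamma(x')\le\gamma(x)\le\gamma(x'),\qquad 0<x\le x'.\tag{4}$$

**Proposition 2.** *Let $W$ be dimension-free and $0<r<R$.*

*(a) Almost surely, each $v\in L_r$ has covariance $\gamma_v(2r)-\gamma_v(\|s-t\|^2)$ for a unique admissible variogram $\gamma_v$. The same holds for vectors of such fields, with an admissible matrix.*

*(b) Write $W(s)=y\{V(s)\}$ on $S_R$, where $y$ depends on $\mathcal E$ and $V$ is an orthonormal basis of $L_R$ with variogram matrix $\gamma$. Given $\mathcal E$, let $\xi\sim\mathcal N\{0,\gamma(2R)-\gamma(2r)\}$, and let $V^\circ$ be an independent centred Gaussian field with covariance $\gamma(2r)-\gamma(\|s-t\|^2)$. Then*
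$$W(s)\overset d=y\{\xi+V^\circ(s)\},\qquad s\in S_r,\tag{5}$$
*is a Gaussian representation with factor $(\mathcal E,\xi)$. Its latent space is almost surely the whole closed span of $V^\circ$.*

These propositions are proved in Appendices A.2–A.4. Together they show that the laws of
$$\dim L_r\qquad\text{and}\qquad\beta=\inf_{0\ne v\in L_r}\gamma_v(1)/\gamma_v(\infty)$$
depend neither on the representation nor on $r$. We put $\beta=1$ if $L_r=\{0\}$.

We say that $W$ has *finite rank* if $\dim L_r<\infty$ almost surely. Equivalently, on some sphere it has a Gaussian representation with finitely many fields, whose number may depend on $\mathcal E$.

We say that $W$ has *bounded latent variograms* if, almost surely, $\gamma_v(\infty)<\infty$ for all $v\in L_r$. By (4) and the uniform boundedness principle, this is equivalent to $\beta>0$ almost surely.

## 3 Classification and tail dependence

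### 3.1 Fields of finite rank

Let $\gamma$ be an admissible $m\times m$ matrix with $\gamma(1)$ positive definite. Put
$$B=\{b\in\mathbb R^m:\sup_x b^\top\gamma(x)b<\infty\},\qquad U=B^\perp,$$
with orthogonal projections $P_B$ and $P_U$.

Let $G$ be a centred Gaussian field whose increments are invariant under Euclidean motions, with $\operatorname{var}\{G(s)-G(t)\}=2\gamma(\|s-t\|^2)$. We fix its additive constant in two parts:

- $P_BG(s)$ is the mean-square limit of averages of $P_B\{G(s)-G(t_j)\}$ over sites $t_j$ that move far apart. It is stationary, with covariance $P_B\{\gamma(\infty)-\gamma(\|s-t\|^2)\}P_B$.
- $P_UG(0)$ is standard normal on $U$ and independent of the increments.

**Theorem 2.** *A field $W$ is dimension-free and of finite rank if and only if*
$$W(s)\overset d=Y\{G(s)\},\qquad s\in H,\tag{6}$$
*where $(m,\gamma)$ is random and, given $(m,\gamma)$, the following hold: $G$ is as above, $Y:\mathbb R^m\to\mathbb R^p$ is a measurable random function independent of $G$, and the law of $Y$ is invariant under translations by $U$.*

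Functions equal almost everywhere are identified here. The proof is in Appendix A.5.

*Remark 3.* If $U=\{0\}$, then $Y$ is arbitrary and plays the part of the common factor. If $U=\mathbb R^m$, then (6) is a substitution random function in the sense of Lantuéjoul (2002). In finite rank, these two constructions and their hybrids are the only possibilities.

*Remark 4.* Every dimension-free field is a limit in law of fields (6). Take $Y$ to be the restriction of $W$ to $\mathbb R^m$ and $\gamma(x)=xI/(2m)$. Then $\|G(s)-G(t)\|\to\|s-t\|$ in probability as $m\to\infty$.

### 3.2 Bounded latent variograms

We say that *pairs are independent at long range* if the law of $\{W(s),W(t)\}$ tends to the product law as $\|s-t\|\to\infty$.

**Theorem 3.** *Let $W$ be dimension-free, of any rank, with bounded latent variograms.*

*(a) We have $W(s)\overset d=f\{\mathcal E,Z(s)\}$ on $H$ for a single Borel function $f$, where, given $\mathcal E$, $Z=(Z_1,Z_2,\dots)$ is a stationary isotropic Gaussian field.*

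*(b) Suppose also that the margins are continuous and pairs are independent at long range. Then, for $s\ne t$ and all $i,j$, the copula $C$ of $\{W_i(s),W_j(t)\}$ satisfies*
$$C(q,q)\le \mathrm E\,q^{2/(1+\rho)}=o(q)\quad(q\to0),\qquad\rho=1-\beta\min(1,\|s-t\|^2).$$
*The same bound holds for the survival copula. In particular, $\lambda_L=\lambda_U=0$.*

The proof is in Appendix A.6.

*Remark 5.* One unbounded variogram is enough to escape (b). In (6), take $m=1$ and $\gamma$ unbounded. Let $Y$ take independent uniform values on the intervals of a unit-rate Poisson process. The bivariate copula is a mixture of the comonotone and independence copulas. The weight of the first is
$$\lambda_L=\lambda_U=\mathrm E\,e^{-|G(s)-G(t)|}=2e^{g}\,\Phi\{-(2g)^{1/2}\},\qquad g=\gamma(\|s-t\|^2).$$
This is positive at every distance and tends to zero at long range.

## 4 Application to factor copula models

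One might hope to use (1) only locally, with factors that change from region to region, and so obtain a model for large domains. For increasing links, this cannot be done in a dimension-free way. We call $W$ *mixing* if its values on a finite set and on a translate of that set become independent as the translation grows.

**Corollary 1.** *Let $W$ be dimension-free with continuous margins. Suppose that on one sphere $S_r$, however small, it has a Gaussian representation $W_i(s)=f_i\{\mathcal E,V_i(s)\}$, with each $f_i$ strictly increasing in its second argument. Then $W$ has the form (1) on all of $H$, for some factor, strictly increasing links, and a field $Z$ that is stationary, isotropic and Gaussian given the factor. If $W$ is also mixing, all its copulas are Gaussian.*

The proof is in Appendix A.7. The hypothesis covers additive factors with any distribution, positive multiplicative factors, and covariances that depend on the factor.

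## 5 Conclusion

Every dimension-free field is a pointwise function of a factor, the distance to the origin and the Gaussian fields (2). Bounded latent variograms lead to common factor models. Tail dependence that coexists with independence at long range needs an unbounded latent variogram, as in Brown–Resnick and substitution models.

Two limitations remain. For infinite rank with unbounded latent variograms, we have the representation (3) and the approximation in Remark 4, but no explicit list of the functions that make (3) stationary. Also, the results do not apply to models that exist only up to a fixed dimension.

## Appendix

Throughout, we replace each component of $W$ by its arctangent, so that $W$ is bounded. This affects none of the statements.

### A.1 Fields invariant under rotations

In A.1–A.3, $Z=(Z_{k,a})_{k,a\ge1}$ denotes independent centred Gaussian fields on $H$, where $Z_{k,a}$ has covariance $\langle s,t\rangle^k$. For $u\in S_1$, the Hermite products
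$$\prod_{k,a}\mathrm{He}_{\alpha_{k,a}}\{Z_{k,a}(u)\}/(\alpha_{k,a}!)^{1/2}$$
form an orthonormal basis of the square-integrable functions of $Z(u)$. The *weight* of such a product is $\sum k\alpha_{k,a}$. Different products are orthogonal at any two sites, and a product of weight $k$ has second-moment kernel $\langle u,u'\rangle^k$.

By Schoenberg (1942), a mean-square continuous field $M$ on $S_1$ that is invariant under orthogonal maps satisfies
$$\mathrm E\,M(u)M(u')=\sum_{k\ge0}b_k\langle u,u'\rangle^k,\qquad b_k\ge0,\quad\sum_k b_k<\infty .$$
The vectors $(b_k^{1/2}u^{\otimes k})_k$ are total in the direct sum of the symmetric tensor powers with $b_k>0$. Indeed, a vector orthogonal to them defines a power series that vanishes on $S_1$. Taking weak limits shows that it vanishes on the unit ball, so all its terms vanish. Hence there is a unique decomposition
$$M(u)=\sum_kA_k(u^{\otimes k}),\tag{7}$$
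where $A_k$ is $b_k^{1/2}$ times an isometry, and the ranges of the $A_k$ are orthogonal and lie in the closed linear span of $M$.

The next lemma adapts the argument of Kallenberg (1995). The limit theorem inside it is a weighted form of one by Janson and Nowicki (1991).

**Lemma 1.** *Let $M_\lambda$ be countably many mean-square continuous fields on $S_1$, jointly invariant under orthogonal maps. Then, jointly in $\lambda$ and $u$, $M_\lambda(u)\overset d=g_\lambda\{\mathcal E,Z(u)\}$ for some Borel functions $g_\lambda$, with $\mathcal E$ uniform and independent of $Z$.*

*Proof.* For $J\subset\mathbb N$ of size $k$, let $X_{\lambda,J}$ be the image under $A_{\lambda,k}$ of the sum of the $k!$ tensor products of the basis vectors $e_j$, $j\in J$. For fixed $\lambda$, these variables are orthogonal, with second moments $k!\,b_{\lambda,k}$. With $u^J=\prod_{j\in J}u_j$,
$$\mathrm E\Big\{M_\lambda(u)-\sum_Ju^JX_{\lambda,J}\Big\}^2\le\sum_kb_{\lambda,k}\min\big(1,k^2\max_ju_j^2\big).\tag{8}$$

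The array $X_J=(X_{\lambda,J})_\lambda$ is exchangeable under permutations of $\mathbb N$. By the Aldous–Hoover theorem (Kallenberg, 2005, Theorem 7.22), we may take $X_J$ to be a function of $(\omega_K)_{K\subset J}$, where the $\omega_K$ are independent uniform variables. The function depends only on $|J|$, and not on how $J$ is enumerated. Put $\mathcal E=\omega_\emptyset$.

A *pattern* $\tau$ is a finite collection of nonempty finite sets $K$, called edges, each labelled by a nonconstant Walsh function. Its vertices are the elements of its edges. Let $w_\tau$ be the product of the labels evaluated at the corresponding $\omega_K$.

Given $\mathcal E$, expand $X_{\lambda,J}$ in the $w_\tau$ with vertices in $J$. The coefficients are unchanged when $J$ and $\tau$ are permuted together. Suppose that the vertices of $\tau$ do not exhaust $J$, and let $a(\mathcal E)$ be its coefficient. Then $\mathrm E\{X_{\lambda,J'}a(\mathcal E)w_\tau\}=\mathrm Ea^2$ for infinitely many $J'$ of the same size. Bessel's inequality gives $a=0$. Therefore
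$$\sum_Ju^JX_{\lambda,J}=\sum_\Gamma a_{\lambda,\Gamma}(\mathcal E)T_\Gamma(u),\qquad T_\Gamma(u)=|\mathrm{Aut}\,\Gamma|^{-1/2}\sum_\pi w_{\pi\Gamma}\prod_ju_{\pi(j)}.$$
Here $\Gamma$ runs over isomorphism classes of patterns, and $\pi$ over injections of the vertices $j$ of $\Gamma$ into $\mathbb N$. The $T_\Gamma(u)$ are orthogonal, have norm at most one, and are independent of $\mathcal E$. Also $\sum_\Gamma\mathrm Ea_{\lambda,\Gamma}^2=\sum_kb_{\lambda,k}$.

Fix finitely many sites. Rotate them so that all their coordinates are at most $\varepsilon$ in absolute value, and let $\varepsilon\to0$. The joint law of the $M_\lambda$ at these sites does not change. Expand a mixed moment $\mathrm E\prod_lT_{\Gamma_l}(u^{(l)})$ according to which vertices coincide.

- An unmatched vertex gives expectation zero, because some Walsh function then occurs alone.
- A class of $q\ge2$ coinciding vertices contributes a factor of at most $\varepsilon^{q-2}$. Thus only pairings survive.
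- A pairing has expectation one if every edge is matched to an edge with the same label, and zero otherwise. Adjacent edges must be matched into the same pattern, so whole connected components are matched isomorphically.

In the limit, two matched copies of a connected pattern $C$ with $k$ vertices contribute $|\mathrm{Aut}\,C|\langle u^{(l)},u^{(l')}\rangle^k$. If $\Gamma$ has $m_C$ copies of $C$, then $|\mathrm{Aut}\,\Gamma|=\prod_Cm_C!\,|\mathrm{Aut}\,C|^{m_C}$. By the diagram formula, the limiting moments are those of
$$h_\Gamma(u)=\prod_C\mathrm{He}_{m_C}\{Z_C(u)\}/(m_C!)^{1/2},$$
where the connected patterns with $k$ vertices index the fields $Z_{k,a}$.

The $T_C$ therefore converge jointly in law to the Gaussian fields $Z_C$. Convergence of moments also shows that $T_\Gamma$ differs from the corresponding polynomial in the $T_C$ by a term tending to zero in $L^2$. Truncating the sum over $\Gamma$ and using (8) proves the lemma, with $g_\lambda=\sum_\Gamma a_{\lambda,\Gamma}h_\Gamma$. $\square$

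### A.2 Proof of Proposition 1

We first describe the latent space. Let $F$ be a square-integrable function of independent standard normal variables, with Hermite coefficients $\hat F(\alpha)$. It is measurable with respect to a closed Gaussian subspace $L$ exactly when all its Wiener chaos kernels lie in tensor powers of $L$. The smallest such $L$ is thus spanned by the contractions of the kernels in all but one argument. These are, up to constants, the vectors
$$\big\{(\alpha_j+1)^{1/2}\hat F(\alpha+\delta_j)\big\}_j,\tag{9}$$
where $\alpha$ ranges over multi-indices and $\delta_j$ is the $j$th unit multi-index. For vector-valued $F$ we use all components. The subspace is unchanged if the ambient Gaussian space is enlarged. Formula (9) also gives a spanning family that is measurable in the factor.

Now couple the two representations so that they produce the same $W$ and are conditionally independent given $W$. By continuity, it suffices to do this on a countable dense set of sites. For bounded functionals $a$ of $(\mathcal E,V)$ and $b$ of $(\mathcal E',V')$,
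$$\mathrm E(ab)=\mathrm E\{\mathrm E(a\mid W)\,\mathrm E(b\mid W)\}.$$
An orthogonal map preserves the law of each representation and the completed $\sigma$-field of $W$. Hence it preserves this coupling.

Rescale the spheres to $S_1$, and apply Lemma 1 to bounded injective transforms of the coordinates of $(\mathcal E,\mathcal E',V,V')$. They become functions of $\{\mathcal E'',Z(u)\}$.

Take copies of a finite configuration of sites in mutually orthogonal subspaces. The values of $(\mathcal E,V)$ on these copies are i.i.d. given $\mathcal E$, and also i.i.d. given $\mathcal E''$. By the law of large numbers, the two conditional laws agree. So $\mathcal E''$ determines $\mathcal E$, and $V$ keeps its conditional Gaussian law. The same holds for $(\mathcal E',V')$.

Fix $\mathcal E''$ and a coordinate of $V$ or $V'$ on one sphere. By (7), its part of weight $k$ lies in the closed linear span of a Gaussian field, so it is normal. It also lies in the sum of the Wiener chaoses of $Z(u)$ of order at most $k$.

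A variable in a finite sum of chaoses with highest order $n\ge1$ satisfies $\Pr(|X|>x)\ge\exp(-Cx^{2/n})$ for large $x$ (Janson, 1997, Theorem 6.12). A normal variable must therefore have order at most one. Thus $V$ and $V'$ are linear in $Z(u)$, and so are jointly Gaussian. Both latent spaces equal the smallest subspace for $W(s)$ in this common Gaussian space. $\square$

### A.3 Proof of Theorem 1 and Proposition 2(a)

*Step 1: a representation about the origin.* Apply Lemma 1 to the fields $W_i(r^{1/2}u)$ with $r$ rational. The resulting functions $g_r$ are uniformly $L^2$-continuous in $r$ on bounded intervals, so they extend to all $r\ge0$. The function $g_0$ depends on $\mathcal E$ only. Since $Z_{k,a}(r^{1/2}u)=r^{k/2}Z_{k,a}(u)$, we obtain a Gaussian representation
$$W(s)\overset d=F_{\|s\|^2}\{\mathcal E,Z(s)\}.\tag{10}$$

An element of $L_r$ has the form $Z_v=\sum v_{k,a}Z_{k,a}$, where $v_k\in\ell^2$ and $\sum_k\|v_k\|^2r^k<\infty$. Its covariance is $\kappa_v(\langle s,t\rangle)$, where
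$$\kappa_v(q)=\sum_{k\ge1}\|v_k\|^2q^k .$$

*Step 2: moving the centre.* Let $\|h\|^2=\eta\in\mathbb N$. By stationarity, the field $W(h+s)$, $s\in h^\perp$, is a copy of $W$. The fields $Z_{k,a}(h+s)-Z_{k,a}(h)$ are independent of $Z(h)$ and have covariances
$$(\eta+\langle s,t\rangle)^k-\eta^k.$$
So (10) gives a second Gaussian representation of $W$, with factor $\{\mathcal E,Z(h)\}$.

Apply Proposition 1 to these two representations on the spheres with rational $r>0$. For almost every $\mathcal E$, the following then holds for all $\eta$. Let $v$ be a finite sum of elements of spaces $L_{r_i}$, and put $r_0=\min r_i$. Summing their covariances and cross-covariances gives
$$\kappa_v(q)=\sum_{k\ge1}d_k\{(\eta+q)^k-\eta^k\},\qquad|q|<r_0,$$
with $d_k\ge0$ and $\sum_kd_k(\eta+r_0)^k<\infty$.

Thus $\kappa_v'$ extends analytically to $(-\eta,r_0)$, where it and all its derivatives are nonnegative. The extensions for different $\eta$ agree, so $\kappa_v'$ is absolutely monotone on $(-\infty,r_0)$. By Bernstein's theorem, there is a unique finite measure $\nu_v$ such that
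$$\kappa_v(q)=\int_{[0,\infty)}\frac{e^{2\theta q}-1}{\theta}\,\nu_v(d\theta),\qquad|q|<r_0.\tag{11}$$
By uniqueness of Laplace transforms, $v\mapsto\nu_v$ is a positive quadratic form with values in measures.

For $v\in L_r$, (11) extends to $|q|=r$ by monotone convergence. Substituting $q=r-\|s-t\|^2/2$ proves Proposition 2(a), with spectral measure $e^{2\theta r}\nu_v(d\theta)$. The variogram is unique because it is analytic on $(0,\infty)$. Any fixed $r$ can be added to the rational radii, so (a) holds for each $r$.

*Step 3: a common spectral measure.* Let $v^j\in L_{r_j}$ enumerate the spanning vectors (9) over all rational radii. Choose a probability measure $\mu$ that dominates all the $\nu_{v^j}$, by taking a weighted sum of them and $\delta_0$.

The densities of the polarized measures $\nu_{v^i,v^j}$ form a positive semidefinite matrix $\mu$-almost everywhere. By Cholesky factorization, it is the Gram matrix of vectors $\varphi_j(\theta)\in\ell^2$. Each of these operations is measurable in $\mathcal E$. Comparing coefficients in (11) gives
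$$\langle v^i_k,v^j_k\rangle=\frac{2^k}{k!}\int\theta^{k-1}\langle\varphi_i(\theta),\varphi_j(\theta)\rangle\,\mu(d\theta),\qquad k\ge1.\tag{12}$$

For irrational $r$, use the $L^2$-continuity of $g_r$. Along a suitable sequence of rational radii, each spanning vector (9) converges almost surely, in each degree $k$, to the corresponding vector at radius $r$. By (12), the associated functions $\theta^{(k-1)/2}\varphi$ are Cauchy in $L^2(\mu;\ell^2)$ for every $k$. Their limits extend (12) to the spanning vectors at radius $r$, with the same $\mu$.

*Step 4: conclusion.* For $s\in S_{r_i}$ and $t\in S_{r_j}$, multiply (12) by $\langle s,t\rangle^k$ and sum over $k$. The Cauchy–Schwarz inequality justifies the interchange, and we get
$$\operatorname{cov}\{Z_{v^i}(s),Z_{v^j}(t)\mid\mathcal E\}=\int K_\theta(s,t)\,\big\langle e^{\theta r_i}\varphi_i(\theta),e^{\theta r_j}\varphi_j(\theta)\big\rangle\,\mu(d\theta).$$
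Given $\mathcal E$, the variables $Z_{v^j}(s)$, $s\in S_{r_j}$, thus have the same joint law as the stochastic integrals
$$\sum_a\int e^{\theta r_j}\varphi_{j,a}(\theta)\,G_a(s,d\theta).$$
Each integral is a measurable function of $\{\mathcal E,G_\mu(s)\}$, and the function is the same for all $s\in S_{r_j}$. By the definition of $L_r$, the value $W(s)$ on $S_r$ is a function of $\mathcal E$ and the $Z_{v^j}(s)$ with $r_j=r$. Substitution gives (3). $\square$

### A.4 Proof of Proposition 2(b)

The sphere $S_r$ is congruent to a subset of $S_R$. On that subset, $V$ has the same covariance as $\xi+V^\circ$. This proves (5).

Fix $\mathcal E$. We have $\gamma(2R)=I$, and (4) gives $(r/R)I\le\gamma(2r)\le I$. So the Cameron–Martin space of $V^\circ(s)$ is $\ell^2$, and that of $\xi$ is contained in $\ell^2$. In finite rank, read $\mathbb R^m$ for $\ell^2$.

Let $L(\xi)\subset\ell^2$ be the space of coefficient vectors of the latent space of $y(\xi+\cdot)$. A vector $x\in\ell^2$ is orthogonal to $L(\xi)$ exactly when $y(\xi+\cdot)$ is almost surely unchanged by translation by each multiple of $x$.

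Translation by $z\in\ell^2$ preserves the null sets of $V^\circ(s)$. Hence $L(\xi+z)=L(\xi)$. A measurable function of a Gaussian vector that is invariant under Cameron–Martin translations is almost surely constant (Bogachev, 1998, Section 2.5). Applied to the projection onto $L(\xi)$, this shows that $L(\xi)$ is almost surely a fixed subspace.

If $x$ is orthogonal to that subspace, then $y\{V(s)+cx\}=y\{V(s)\}$ almost surely for every real $c$. Since $V$ is a basis of $L_R$, minimality gives $x=0$. $\square$

### A.5 Proof of Theorem 2

*Sufficiency.* Condition on $(m,\gamma)$, and let $\phi$ be an isometry of $H$. Then $G(\phi s)=G'(s)+u$, where $G'$ has the law of $G$ and $u=P_U\{G(\phi0)-G(0)\}$. Given $G$, the function $Y(u+\cdot)$ has the law of $Y$. Hence (6) is invariant.

The field $G$ is continuous in probability, and its nondegenerate marginal laws vary continuously in total variation. Lusin's theorem then gives continuity in probability of (6). The rank is at most $m$.

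*Necessity.* Express $L_r$ in a basis that is orthonormal for the form $\gamma_v(1)$, chosen uniformly at random. This gives a triple $(m,\gamma,y)$, where $W(s)=y\{V(s)\}$ on $S_r$. Let $Q_r$ be its law. By Proposition 1, $Q_r$ does not depend on the representation.

We regard $y$ as a point of the space of functions from $\mathbb R^m$ to $[-\pi/2,\pi/2]^p$, with the $L^1$ metric of the standard normal law. This space is Polish, and translations act on it continuously.

Write $Q*\mathcal N(0,\Sigma)$ for the law obtained by translating $y$ by a conditionally independent normal vector, where $\Sigma$ may depend on $\gamma$. The translated triple is still invariant in law under orthogonal changes of basis. Proposition 2(b) therefore gives
$$Q_r=Q_R*\mathcal N(0,\Sigma_{r,R}),\qquad\Sigma_{r,R}=\gamma(2R)-\gamma(2r).\tag{13}$$
The matrix $\Sigma_{r,R}$ is positive definite, because nonzero admissible variograms are strictly increasing.

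As $R\to\infty$, the compact ellipsoids $\{b:b^\top\Sigma_{r,R}b\le1\}$ decrease to a subset of $B$. For $u\in U$, it follows that
$$u^\top\Sigma_{r,R}^{-1}u=\max\{(b^\top u)^2:b^\top\Sigma_{r,R}b\le1\}\longrightarrow0 .$$
The total variation distance between $\mathcal N(0,\Sigma_{r,R})$ and its translate by $u$ thus tends to zero. By (13), every $Q_r$ is invariant under translations by $U$, given $\gamma$. We may therefore replace $\Sigma_{r,R}$ in (13) by $P_B\Sigma_{r,R}P_B$.

These matrices have finite limits, so the normal translations are tight as $R\to\infty$. Taking $r=1$ in (13) shows that the laws $Q_R$, $R>1$, are tight. Let $Q$ be a limit along a sequence $R\to\infty$.

The law of $(m,\gamma)$ does not depend on $R$. Convergence therefore holds for bounded test functions that are measurable in $(m,\gamma)$ and continuous in $y$. Moreover, the normal laws on $B$ converge in total variation. Hence $Q$ is invariant under $U$, and
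$$Q_r=Q*\mathcal N\big[0,P_B\{\gamma(\infty)-\gamma(2r)\}P_B\big]\qquad\text{for all }r>0.\tag{14}$$

Construct (6) from $(m,\gamma,Y)\sim Q$. On $S_r$, the field $G$ is the sum of its spherical mean $\bar G$ and an independent field with covariance $\gamma(2r)-\gamma(\|s-t\|^2)$. The vector $P_B\bar G$ has the normal law in (14), and translation by $P_U\bar G$ does not change the law of $Y$. So $\{m,\gamma,Y(\bar G+\cdot)\}$ has law $Q_r$, and (6) agrees in law with $W$ on every sphere.

Every affinely independent configuration is congruent to a subset of a sphere, and such configurations are dense. Invariance and continuity of the two fields complete the proof. $\square$

### A.6 Proof of Theorem 3

Take $s,t\in S_R$ with $x=\|s-t\|^2$ and $2R\ge\max(1,x)$. In an orthonormal basis of $L_R$, the cross-covariance of $V(s)$ and $V(t)$ is $I-\gamma(x)$. By (4),
$$0\le I-\gamma(x)\le\rho I,\qquad\rho=1-\beta\min(1,x).\tag{15}$$
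The law of $\rho$ does not depend on $R$.

*Part (b).* Let $A$ and $A'$ be tail events of probability $q$ for $W_i(s)$ and $W_j(t)$. The hypercontractive inequality of Nelson (1973), applied to Gaussian vectors whose canonical correlations are at most $\rho$, gives
$$\Pr(A\cap A'\mid\mathcal E)\le\{\Pr(A\mid\mathcal E)\Pr(A'\mid\mathcal E)\}^{1/(1+\rho)}.$$

Values at orthogonal sites are conditionally independent. So $\mathrm E\{\Pr(A\mid\mathcal E)^2\}$ is the probability that the event occurs at two sites at squared distance $2R$. This tends to $q^2$ as $R\to\infty$. Hence $\Pr(A\mid\mathcal E)\to q$ in probability, and likewise for $A'$.

Taking expectations and letting $R\to\infty$ gives $\Pr(A\cap A')\le\mathrm E\,q^{2/(1+\rho)}$. Since $\rho<1$ almost surely, this is $o(q)$ by dominated convergence.

*Part (a).* Let $R\ge1$. Write $\|\cdot\|_R$ and $\|\cdot\|_\infty$ for the Hilbert norms that $\gamma(2R)$ and $\gamma(\infty)$ induce on $L_R$ and its tensor powers. On tensors of order $n$,
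$$\beta^n\|\cdot\|_\infty^2\le\|\cdot\|_R^2\le\|\cdot\|_\infty^2 .$$
Given $\mathcal E$, expand $W$ on $S_R$ in Wick products:
$$W(s)=\sum_{n\ge0}\big\langle D_{R,n},\,{:}V(s)^{\otimes n}{:}\big\rangle,\qquad\mathrm E(\|W(s)\|^2\mid\mathcal E)=\sum_nn!\,\|D_{R,n}\|_R^2 .$$
We show that this expansion can be truncated uniformly in $R$, and then pass to the limit.

*Step 1: truncating the degree.* By (15),
$$\mathrm E\|W(s)-W(t)\|^2\ge2\,\mathrm E\sum_n(1-\rho^n)\,n!\,\|D_{R,n}\|_R^2 .$$
First choose $x$ so that the left side is small. Then choose $N$ so that $\rho^N\le1/2$ with high probability. Since $W$ is bounded, this gives
$$\lim_{N\to\infty}\sup_{R\ge1}\mathrm E\sum_{n\ge N}n!\,\|D_{R,n}\|_R^2=0.\tag{16}$$

*Step 2: truncating the number of fields.* For a Cameron–Martin vector $z$,
$$\mathrm E[y\{z+V(s)\}\mid\mathcal E]=\sum_n\langle D_{R,n},z^{\otimes n}\rangle .$$
Apply the same formula to (5) and average over $\xi$. This shows that $\mathrm E(D_{r,n}\mid\mathcal E)=D_{R,n}$ for $1\le r<R$, where $L_r$ and $L_R$ are identified by Proposition 2(b). Put
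$$e(R)=\mathrm E\sum_{n\ge1}\beta^n\|D_{R,n}\|_\infty^2<\infty .$$
By Proposition 1, $e$ does not depend on the representation. Hence
$$e(r)-e(R)=\mathrm E\sum_{n\ge1}\beta^n\|D_{r,n}-D_{R,n}\|_\infty^2 .\tag{17}$$
In particular, $e(R)$ decreases to a limit.

On $(L_R,\|\cdot\|_\infty)$, define a positive operator $\Lambda_R$ by
$$\langle\Lambda_Rv,v\rangle_\infty=\sum_{n\ge1}\beta^n\|\langle D_{R,n},v\rangle_\infty\|_\infty^2,$$
where the contraction is in one argument. It has finite trace, and it is injective by minimality of $L_R$. Let $t_M(R)$ be the sum of its eigenvalues after the $M$ largest. Equivalently,
$$t_M(R)=\inf_\Pi\sum_{n\ge1}\beta^n\big\|\{(I-\Pi)\otimes I^{\otimes(n-1)}\}D_{R,n}\big\|_\infty^2,$$
where $\Pi$ ranges over orthogonal projections of rank at most $M$. The triangle inequality and (17) give
$$\{\mathrm E\,t_M(R)\}^{1/2}\le\{\mathrm E\,t_M(r)\}^{1/2}+\{e(r)-e(R)\}^{1/2}.$$
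Letting $R$, $M$ and $r$ tend to infinity in this order, we obtain
$$\lim_{M\to\infty}\limsup_{R\to\infty}\mathrm E\,t_M(R)=0.\tag{18}$$

Now let $V$ be a measurably chosen orthonormal eigenbasis of $\Lambda_R$, in decreasing order of eigenvalues. Pad it with zeros in finite rank. Let $W_{R,N,M}$ keep the terms of degree less than $N$ that involve only $V_1,\dots,V_M$. By symmetry of the kernels,
$$\mathrm E(\|W-W_{R,N,M}\|^2\mid\mathcal E)\le\sum_{n\ge N}n!\,\|D_{R,n}\|_R^2+t_M(R)\sum_{n<N}n!\,n\,\beta^{-n}.$$
By (16) and (18), we can choose $M(N)$ so that
$$\lim_{N\to\infty}\limsup_{R\to\infty}\mathrm E\min\{1,\|W(s)-W_{R,N,M(N)}(s)\|\}=0.\tag{19}$$

*Step 3: the limit.* In this basis, each coefficient of $D_{R,n}$ is bounded by a constant times $\beta^{-n/2}$, so it is tight. The covariance of $V$ at squared distance $x$ is
$$\gamma(2R)-\gamma(\infty)+\int e^{-\theta x}\,F_R(d\theta),$$
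where $F_R$ is a positive semidefinite matrix measure and $0\le\gamma(2R)\le\gamma(\infty)=F_R([0,\infty))\le I$.

Regard the entries of $F_R$ as measures on the compact interval $[0,\infty]$. Along a sequence $R\to\infty$, the coefficients, $\gamma(2R)$ and $F_R$ converge jointly in law, entry by entry. Call the limit $\mathcal E^*$. By Skorokhod's theorem, we may assume almost sure convergence.

The covariances then converge for every $x\ge0$ to a matrix function $C^*(x)$, which is continuous on $(0,\infty)$. Each affinely independent configuration fits on $S_R$ for all large $R$. Thus $C^*(\|s-t\|^2)$ is positive semidefinite on such configurations, and by continuity on all sets of distinct sites. Given $\mathcal E^*$, let $Z$ be a centred Gaussian field with this covariance.

On affinely independent configurations, the fields $W_{R,N,M(N)}$ converge in law, jointly in $N$, to polynomials $f_N\{\mathcal E^*,Z(s)\}$. By (19), these polynomials are Cauchy in probability, and their limit $f\{\mathcal E^*,Z(s)\}$ has the law of $W$ on those configurations. In particular, it has the bivariate laws of $W$, so it is continuous in probability. Equality in law extends to all configurations. $\square$

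### A.7 Proof of Corollary 1

The rank is at most $p$, so Theorem 2 applies. Under $Q_r$, each component of the link has the form $y_i(z)=\psi_i(b_i^\top z)$, with $\psi_i$ strictly increasing. This property is invariant under translations. By (14), it also holds under $Q$.

Fix $\gamma$ and $u\in U$. The process
$$c\longmapsto\int Y_i(z+cu)\,\mathcal N(0,I)(dz)$$
is bounded and stationary, and its paths are monotone. It is therefore constant, which forces $b_i^\top u=0$. Applying this to a basis of $U$ gives $b_i\in B$. So the field with components $Z_i=b_i^\top G$ is stationary given $\mathcal E=(m,\gamma,Y)$, and (1) holds.

Suppose that $W$ is mixing. Let $X$ be a bounded continuous function of $W$ on a finite set, and let $X_h$ be its translate by $h$. Given $\mathcal E$, the covariance of $Z$ tends to zero at infinity. Hence
$$\mathrm E(XX_h)\to\mathrm E\{\mathrm E(X\mid\mathcal E)^2\}\qquad(\|h\|\to\infty).$$
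By mixing, the limit equals $(\mathrm EX)^2$, so $\mathrm E(X\mid\mathcal E)$ is constant. Using a countable determining class of functions $X$, we find that the law of $W$ on the finite set equals its conditional law for almost every $\mathcal E$. That conditional law has a Gaussian copula. $\square$
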